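\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\one}{\mathbf{1}}

\title{An Exact Minimax Solution of the Sequential Ski Rental Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the sequential ski rental problem, a learner faces a series of rent-or-buy decisions with expert advice, knowing neither the buy cost nor the length of the season. We determine its minimax regret exactly and give an optimal learner, for every horizon and every class of experts, with no assumption on the quality of the advice. The worst case always consists of \emph{fair} seasons, on which all rent-or-buy strategies have the same expected loss, so the game reduces to a one-player problem. When the loss is the amount paid and the experts do not see the buy costs, the worst case is simply i.i.d.\ exponential seasons at the highest buy cost $B$, and hiding the buy cost adds no regret. This is a rent-or-buy counterpart of Cover's theorem on binary prediction. As consequences, the minimax regret over $T$ seasons against the best buying time is exactly $B\sum_{k\le T}k^ke^{-k}/k!$. Against all monotone ways of using a predictor with a known set of $T$ scores, it is $\Theta(B\sqrt T\log^{3/4}T)$.
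\end{abstract}

\section{Introduction}

A skier may rent for one unit a day or buy for $b$ units, and does not know when the season will end. For a single season the problem is solved exactly. The best randomized competitive ratio tends to $e/(e-1)$ \cite{KMMO}, and the best trade-off between trusting and distrusting one prediction is known \cite{PSK,WZ}. Predictions, however, are useful mainly when the decision recurs, because only then can one learn which predictor to trust.

Shah and Rajkumar \cite{SR} formalized this as the \emph{sequential ski rental problem}. In each of $T$ seasons both the buy cost and the length are hidden. One group of experts predicts the former and another the latter. They proved a regret bound of order $\sqrt T$ when the buy cost predictions are unbiased and the best of them has variance $O(1/T)$, and left more general buy cost advice open. Behind this lies a broader question: given any advice, which guarantees can a learner achieve, and how?

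One would not expect an exact answer. Even for ordinary prediction with expert advice, exact solutions are known only for a few experts, often only asymptotically \cite{GPS,CD}. Here the losses are also discontinuous and unbounded. We show that ski rental nevertheless has an exact answer, because of one structural fact: the lower envelope of any family of expected cost curves is, up to an additive constant, the cost curve of a single randomized strategy. Our contributions are the following.

\begin{itemize}
\item We give the minimax regret and an optimal learner for every class of experts (Theorem~\ref{thm:main}). The loss may be the amount paid or the competitive ratio. The experts may be told the true buy costs, as in \cite{SR}, and the guarantee may depend in any way on the errors of the buy cost advice.
\item For the amount paid and experts who do not see the buy costs, we show that one distribution of seasons is the worst case for all classes at once. The regret with unknown costs in $[0,B]$ equals the regret with known cost $B$ (Theorem~\ref{thm:free}).
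\item We evaluate the formula. It gives a closed form for learning the best buying time. It also ties the regret against monotone rules to random up-right matching, which yields the sharp order $\sqrt T\log^{3/4}T$ (Section~\ref{sec:ex}).
\end{itemize}

As an example, consider a server that must decide, in each idle period, when to shut down. Staying on is renting, and restarting is buying. The restart cost depends on the later load and is known only afterwards. Suppose the operator has a library of forecast-driven policies and a fixed stream of forecasts. Our results say that she can compute her best possible worst-case regret by simulating the library on exponential idle periods, and can attain it by the same simulation.

\section{Related Work}

The closest work is \cite{SR}, which combines two Hedge algorithms and gives an upper bound on the regret. Khodak et al.\ \cite{KBTV} learn a buying time and a trust parameter over a sequence of instances. Their bounds grow with the longest season, and need a dispersion assumption in continuous time. Sun et al.\ \cite{Sun} learn to use uncertainty-quantified predictions across instances. These works apply general online learning algorithms and do not identify the value of the game.

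For one season, predictions were introduced in \cite{PSK}, with matching lower bounds in \cite{WZ}. Later work treats several predictors \cite{GP}, the dependence on the prediction error \cite{ACEPS}, and distributional predictions \cite{CuD}. It is classical that a memoryless season makes all buying times equally good, and this is the usual route to the lower bound $e/(e-1)$. We prove that lower bounds of this kind are tight for every class of experts over any number of seasons.

Our result is modeled on Cover's theorem \cite{Cover} that fair coin flips are the worst case in binary prediction; see \cite{CFHHSW,RS} for extensions. Minimax duality expresses the value of a general online game as a supremum over all stochastic processes, with the learner's best responses inside \cite{AABR,RST}. It has also been used in competitive analysis \cite{KMPS}. We identify the extremal processes for ski rental, and on them the learner disappears from the formula. A result in a similar spirit for one-shot auctions is due to Chen, Gravin and Lu \cite{CGL}.

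We borrow two techniques. The fixed-point map in Theorem~\ref{thm:env} is a form of uniformization \cite{Lip}. Replacing an expectation over the future by one sample is the random playout method \cite{CS,RSS}. Our model for monotone rules follows online isotonic regression \cite{KKM}. For the related loss of first-price auctions, chaining gives regret $O(\sqrt T\log T)$ against Lipschitz rules \cite{Han}.

\section{Preliminaries}

\textbf{Ski-Rental Problem}: Time is either discrete, $D=\{1,2,\dots\}$, or continuous, $D=(0,\infty)$. We write $\int_s^x$ for the sum or integral over $D\cap(s,x]$. Buy costs, also called prices, lie in a finite set $P$ with minimum $b_0>0$ and maximum $B$. In discrete time we assume $b_0>1$.

A \emph{strategy} is a nonincreasing function $\varphi:D\to[0,1]$, the probability of still renting at each time. To play it, draw $U$ uniformly from $[0,1]$ and rent while $\varphi>U$. Its expected cost in a season of length $x$ with price $b$ is
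\[
\cost_b(\varphi,x)=\int_0^x\varphi+b\,(1-\varphi(x)).
\]
We use the same formula for any bounded measurable $\varphi$. Note that $\cost_b(\varphi,x)-b$ is linear in $\varphi$. The \emph{threshold} $d\in[0,\infty]$ is the strategy $\varphi(s)=\one\{s\le d\}$.

\medskip\noindent
\textbf{Losses}: The loss is $\ell_b(\varphi,x)=\cost_b(\varphi,x)/w_b(x)$. For the \emph{cost loss}, $w\equiv1$ and time may be discrete or continuous. For the \emph{ratio loss}, $w_b(x)=\min\{b,x\}$ and time is discrete. Up to an additive constant, the ratio loss is the loss of \cite{SR}. In both cases $1\le w\le\max\{1,B\}$.

\medskip\noindent
\textbf{Fair Seasons}: A \emph{schedule} is a measurable map $\beta:D\to P$. Let $X$ have hazard rate $1/\beta$, meaning that its mass or density at $s$ is $\Pr[X\ge s]/\beta(s)$. We write $\E_\beta$ for expectation over $(b,x)=(\beta(X),X)$. Since
$\E\int_0^X\varphi=\int_0^\infty\varphi(s)\Pr[X\ge s]=\E[\beta(X)\varphi(X)]$, we have
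\begin{equation}\label{eq:fair}
\E_\beta[\cost_b(\varphi,x)]=\E_\beta[b]\qquad\text{for every bounded measurable }\varphi.
\end{equation}
The \emph{fair season} $Q_\beta$ is the law of $(\beta(X),X)$ reweighted in proportion to $w$. By \eqref{eq:fair}, every strategy has the same expected loss $\E_{Q_\beta}[b/w]$ under $Q_\beta$.

For the constant schedule $\beta\equiv b$ we write $X_b$ for $X$. It is geometric or exponential with mean $b$. If $\Phi(s)=\Phi(0)+\int_0^s\varphi$, then \eqref{eq:fair} applied to $\varphi(s+\cdot)$ gives
\begin{equation}\label{eq:shift}
\E[\Phi(s+X_b)-b\,\varphi(s+X_b)]=\Phi(s)\qquad(s\in D\cup\{0\}).
\end{equation}

\medskip\noindent
\textbf{Curves and Targets}: A \emph{$b$-curve} is a function $f=C+\ell_b(\varphi,\cdot)$, where $C$ is a real number and $\varphi$ is a strategy. By \eqref{eq:fair} and \eqref{eq:shift}, the curve determines both:
\begin{equation}\label{eq:recover}
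C=\frac{\E[(w_bf)(X_b)]-b}{\E[w_b(X_b)]},\qquad
\varphi(s)=\frac{\E[g(s+X_b)]-g(s)}{b},\quad\text{where } g=w_b\,(f-C).
\end{equation}
A \emph{target} is a function $F:P\times D\to\mathbb R$ such that each $F(b,\cdot)$ is a pointwise infimum of $b$-curves. The constants of these curves are bounded below, because $\ell_b(\varphi,1)\le1+b$. So a target is bounded below and grows at most linearly. It is measurable, since in continuous time it is nondecreasing in $x$. Its \emph{value} is the real number
\[
\Psi(F)=\inf_\beta\ \E_{Q_\beta}\big[F(b,x)-b/w_b(x)\big].
\]

\section{Problem Setting}

\subsection{Sequential Ski Rental Setup}

Season $t\in[T]$ has three steps.
\begin{enumerate}
\item Nature picks a finitely supported distribution $\pi^t$ from a nonempty set $\Pi_t$, which is a known function of the past advice. The advice $z^t$ is drawn from $\pi^t$ and shown to both players.
\item The learner picks a strategy $\varphi^t$.
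\item Nature picks $(b^t,x^t)\in P\times D$. The learner sees the pair and incurs $\ell_{b^t}(\varphi^t,x^t)$.
\end{enumerate}
Nature's choices may depend on the whole history. She sees $\varphi^t$ but not the coin used to play it. Mixtures of strategies are strategies, so $\varphi^t$ absorbs any further randomization. If $\Pi_t$ consists of point masses, the advice is \emph{adversarial}. If each $\Pi_t$ has one element, the advice is \emph{exogenous}.

\subsection{Buy Expert Predictions}

The advice can be any object. In the setting of \cite{SR}, it contains the quotes $a^t_1,\dots,a^t_m$ of $m$ buy experts. We assume no relation between the quotes and $b^t$. Their accuracy enters through the guarantee that we ask of the learner.

\subsection{Ski Expert Predictions}

The advice may also contain predicted lengths $y^t_1,\dots,y^t_n$, recommended strategies, or features. Let $z$ and $b$ denote the full sequences of advice and prices, and let $\mathcal H$ be any nonempty set of experts. In season $t$, expert $h\in\mathcal H$ plays a strategy $\varphi_h^t(z,b)$. He also carries a finite \emph{handicap} $r_h(z,b)\ge0$, the extra loss we tolerate relative to him. These functions are arbitrary and known to the learner. An expert who learns from past season lengths is modeled by making his recommendation part of the adversarial advice. The class is \emph{price-blind} if neither the strategies nor the handicaps depend on $b$.

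\subsection{Regret}

The benchmark and the regret are
\[
L=\inf_{h\in\mathcal H}\Big[r_h(z,b)+\sum_{t=1}^T\ell_{b^t}\big(\varphi^t_h(z,b),x^t\big)\Big],
\qquad
R_T=\sum_{t=1}^T\ell_{b^t}(\varphi^t,x^t)-L .
\]
The \emph{minimax regret} $V_T$ is the infimum over learners of the supremum over Nature of $\E[R_T]$.

The regret of \cite{SR} is the case of the ratio loss in which $r=0$ and expert $j$ runs their CostRobust rule on $(b^t,y_j^t)$. General buy cost advice is obtained by taking $h=(i,j)$ and $r_h=\sum_te(a_i^t,b^t)$, for any error measure $e\ge0$. The learner must then match the best ski expert who knows the true prices, up to the total error of the best buy expert. To ask for robustness as well, add all $2^T$ sequences of ``buy at once'' and ``never buy'' with a common handicap. The best of them is the offline optimum.

\begin{table}[h]
\centering
\begin{tabular}{c|l}
\hline
Symbol & Description\\ \hline
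$z^t,\ b^t,\ x^t$ & Advice, price and length of season $t$\\
$\varphi(s)$ & Probability of still renting at time $s$\\
$Q_\beta$ & Fair season with schedule $\beta$\\
$X_b$ & Memoryless length with mean $b$\\
$\Psi(F)$ & Value of the target $F$\\
$L,\ V_T$ & Benchmark and minimax regret\\ \hline
\end{tabular}
\caption{Notation}
\end{table}

\section{Algorithm}

We first give a subroutine that plays one season optimally against any target. The sequential algorithm calls it once per season.

\subsection{Envelope Randomized Algorithm}

\begin{algorithm}[h]
\DontPrintSemicolon
\KwIn{a target $F$}
$f_b\gets w_b\cdot(F(b,\cdot)-\Psi(F))$ for each $b\in P$\;
For a function $G$, let $H_G=\min_{b\in P}\big[(1-\tfrac{b_0}{b})\,G+\tfrac{b_0}{b}\,(f_b-b)\big]$\;
Let $G$ be the fixed point of the contraction $G\mapsto\E[H_G(\cdot+X_{b_0})]$\;
\Return $\varphi=(G-H_G)/b_0$\;
\caption{Envelope Randomized Algorithm}\label{alg:env}
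\end{algorithm}

The following theorem is the core of the paper. Matching a given curve is a matter of solving a differential equation. The point is that the solution is \emph{nonincreasing}, so it never asks the skier to undo a purchase.

\begin{theorem}\label{thm:env}
Consider a nonempty family of functions $f_\alpha=c_\alpha+\cost_{b_\alpha}(\varphi_\alpha,\cdot)$ that is uniformly bounded below. Here $c_\alpha\in\mathbb R$, $b_\alpha\in P$, and each $\varphi_\alpha\ge0$ is bounded and nonincreasing. Then there are $c\in\mathbb R$ and a bounded nonincreasing $\varphi$, with $0\le\varphi\le\sup_\alpha\varphi_\alpha$, such that
\[
\inf_\alpha\big[f_\alpha(x)-\cost_{b_\alpha}(\varphi,x)\big]=c\qquad\text{for every }x\in D .
\]
\end{theorem}

\begin{proof}
Put $\Phi_\alpha(s)=c_\alpha+\int_0^s\varphi_\alpha$, so that $f_\alpha-b_\alpha=\Phi_\alpha-b_\alpha\varphi_\alpha$. Put $\theta_\alpha=b_0/b_\alpha$.

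\emph{Step 1: a fixed point.} Consider the Banach space of continuous functions $G$ on $D\cup\{0\}$ with $\|G\|=\sup_s|G(s)|/(B+s)<\infty$. Define
\[
H_G=\inf_\alpha\big[(1-\theta_\alpha)G+\theta_\alpha(f_\alpha-b_\alpha)\big],\qquad
(\mathcal TG)(s)=\E[H_G(s+X_{b_0})].
\]
Each $f_\alpha$ is nondecreasing and $P$ is finite, so $H_G$ is measurable. Also $|H_G|$ grows at most linearly. Hence $\mathcal T$ maps the space to itself, and it preserves order. We have
\[
|H_G(x)-H_{\tilde G}(x)|\le(1-b_0/B)\,\|G-\tilde G\|\,(B+x),\qquad
\E[B+s+X_{b_0}]\le(1+b_0/B)(B+s).
\]
So $\mathcal T$ is a contraction with factor $1-(b_0/B)^2$. Let $G$ be its fixed point.

\emph{Step 2: two comparisons.} Using the index $\alpha$ in the infimum gives $H_{\Phi_\alpha}\le\Phi_\alpha-b_0\varphi_\alpha$. Hence $\mathcal T\Phi_\alpha\le\Phi_\alpha$ by \eqref{eq:shift}. If a constant $\mu$ is below every $f_\alpha-b_\alpha$, then $\mathcal T\mu\ge\mu$. Iterating $\mathcal T$ from these functions yields
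\begin{equation}\label{eq:compare}
\mu\le G\le\Phi_\alpha\qquad\text{for all }\alpha .
\end{equation}

\emph{Step 3: the identity.} Define
\begin{equation}\label{eq:phi}
\varphi=\frac{G-H_G}{b_0}=\sup_\alpha g_\alpha,\qquad\text{where } g_\alpha=\varphi_\alpha+\frac{G-\Phi_\alpha}{b_\alpha}.
\end{equation}
This function is bounded on bounded sets. By \eqref{eq:compare}, $g_\alpha\le\varphi_\alpha$, so $\varphi\le\sup_\alpha\varphi_\alpha$.

In continuous time, $G(s)=b_0^{-1}e^{s/b_0}\int_s^\infty e^{-u/b_0}H_G(u)\,du$. In discrete time, $G(s-1)=H_G(s)/b_0+(1-1/b_0)G(s)$. In both cases it follows that $G(x)=c+\int_0^x\varphi$ with $c=G(0)$. Therefore
\[
f_\alpha-c-\cost_{b_\alpha}(\varphi,\cdot)=\Phi_\alpha-b_\alpha\varphi_\alpha-G+b_\alpha\varphi=b_\alpha(\varphi-g_\alpha).
\]
By \eqref{eq:phi} and $b_0\le b_\alpha\le B$, the infimum over $\alpha$ is zero at every point.

\emph{Step 4: monotonicity.} Fix $s<x$ in $D$ and $\epsilon>0$. Choose $\alpha$ with $g_\alpha(x)\ge\varphi(x)-\epsilon$. For $u\le x$ we then have $\varphi_\alpha(u)\ge\varphi_\alpha(x)\ge g_\alpha(x)\ge\varphi(x)-\epsilon$. Hence
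\[
\varphi(x)-\epsilon-\varphi(s)\le g_\alpha(x)-g_\alpha(s)
\le\frac1{b_\alpha}\int_s^x(\varphi-\varphi_\alpha)
\le\frac1{b_0}\int_s^x\big(\varphi(u)-\varphi(x)+\epsilon\big)^+du .
\]
Letting $\epsilon\to0$ gives
\begin{equation}\label{eq:mono}
\varphi(x)-\varphi(s)\le\frac1{b_0}\int_s^x\big(\varphi(u)-\varphi(x)\big)^+du .
\end{equation}
In discrete time, take $s=x-1$, and the right side vanishes. In continuous time, \eqref{eq:mono} shows that on any bounded interval $\varphi(u)-Ku$ is nonincreasing for some $K$. So $\varphi$ has finite total variation $v$ on $[s,x]$. Split $[s,x]$ into $N$ equal pieces and add \eqref{eq:mono} over the pieces. This gives $\varphi(x)-\varphi(s)\le(x-s)v/(Nb_0)$, which tends to $0$. Thus $\varphi$ is nonincreasing.

If $\varphi$ were negative somewhere, $G$ would tend to $-\infty$, contradicting \eqref{eq:compare}. So $\varphi\ge0$, and $\varphi$ is bounded.
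\end{proof}

We can now solve a single season for both losses.

\begin{theorem}\label{thm:one}
For every target $F$, Algorithm~\ref{alg:env} returns a strategy $\varphi$ with
\[
\min_{b\in P}\big[F(b,x)-\ell_b(\varphi,x)\big]=\Psi(F)\qquad\text{for every }x\in D .
\]
Every strategy $\psi$ satisfies $\inf_{b,x}[F(b,x)-\ell_b(\psi,x)]\le\Psi(F)$. In particular, taking $P=\{b\}$, a real-valued pointwise infimum of $b$-curves is a $b$-curve.
\end{theorem}

\begin{proof}
The bound for $\psi$ follows by averaging over $Q_\beta$, under which $\psi$ has expected loss $\E_{Q_\beta}[b/w]$.

Write $F(b,\cdot)=\inf_{\alpha:\,b_\alpha=b}[C_\alpha+\ell_b(\psi_\alpha,\cdot)]$ and $\lambda_\alpha=C_\alpha-\Psi(F)$. The schedule $\beta\equiv b_\alpha$ shows that $\lambda_\alpha\ge0$. Let
\[
f_\alpha=\lambda_\alpha w_{b_\alpha}+\cost_{b_\alpha}(\psi_\alpha,\cdot)\ \ge0 .
\]
We check that this family has the form required by Theorem~\ref{thm:env}.
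\begin{itemize}
\item For the cost loss, take $\varphi_\alpha=\psi_\alpha$.
\item For the ratio loss, first apply Theorem~\ref{thm:env} to the two functions $\cost_b(0,x)=b$ and $\cost_b(1,x)=x$. It shows that $w_b$ equals a constant plus $\cost_b(\kappa_b,\cdot)$ for some strategy $\kappa_b$. By linearity we may take $\varphi_\alpha=\psi_\alpha+\lambda_\alpha\kappa_{b_\alpha}$.
\end{itemize}
The function $\varphi$ constructed in Theorem~\ref{thm:env} is the output of the algorithm. It satisfies
\begin{equation}\label{eq:tight}
\min_{b\in P}\big[w_b(x)\big(F(b,x)-\Psi(F)\big)-\cost_b(\varphi,x)\big]=c\qquad\text{for all }x .
\end{equation}
Taking $\E_\beta$ and using \eqref{eq:fair}, we get
\[
\E_\beta[w]\cdot\big(\E_{Q_\beta}[F-b/w]-\Psi(F)\big)\ge c\qquad\text{for every schedule }\beta .
\]
Equality holds when $\beta(x)$ is the smallest minimizer in \eqref{eq:tight}. The infimum of the left side is $0$, by the definition of $\Psi$ and the bounds on $w$. So $c=0$, and dividing each term of \eqref{eq:tight} by $w_b(x)$ gives the stated identity.

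It remains to show that $\varphi\le1$. For the cost loss, $\varphi\le\sup_\alpha\psi_\alpha\le1$. For the ratio loss, let $b$ attain the minimum in \eqref{eq:tight} at $x=1$. Then
\[
1+(b-1)(1-\varphi(1))=\cost_b(\varphi,1)=\inf_{\alpha:\,b_\alpha=b}f_\alpha(1)\ge1 .
\]
Since $b>1$, we get $\varphi(1)\le1$.
\end{proof}

For example, take the ratio loss and $F\equiv1$, the minimum of the curves of ``buy at once'' and ``never buy''. Then the best competitive ratio with an unknown price in $P$ is
$\sup_\beta\E_\beta[b]/\E_\beta[\min\{b,x\}]$.
For $P=\{b\}$ this is the classical value $1/(1-(1-1/b)^b)$. For $P=\{2,3\}$ it is $23/15$, certified by $\varphi=(\frac{11}{15},\frac13,0,\dots)$ and $\beta=(3,3,2,2,\dots)$. The constant schedules give only $4/3$ and $27/19$, so nonconstant schedules are needed in general.

\subsection{Minimax Sequential Ski Rental Algorithm}

We define functions $W_t$ on histories of $t$ seasons, working backwards from $W_T=L$. For a history $\eta$ of $t-1$ seasons and advice $z^t$, let
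\begin{equation}\label{eq:rec}
F^t(b,x)=W_t\big(\eta,(z^t,b,x)\big),\qquad
W_{t-1}(\eta)=\inf_{\pi\in\Pi_t}\E_{z^t\sim\pi}\big[\Psi(F^t)\big].
\end{equation}

\begin{algorithm}[h]
\DontPrintSemicolon
\For{$t\gets1$ \KwTo $T$}{
Receive the advice $z^t$ and form $F^t$ by \eqref{eq:rec}\;
Play the strategy returned by Algorithm~\ref{alg:env} on $F^t$\;
Observe $(b^t,x^t)$\;
}
\caption{Minimax Sequential Ski Rental Algorithm}\label{alg:seq}
\end{algorithm}

The next statement shows that every call to the subroutine is legitimate.

\begin{theorem}\label{thm:closed}
Each $W_t$ is real-valued. For $s\le t$, it is a $b^s$-curve as a function of $x^s$ alone. In particular, every $F^t$ is a target.
\end{theorem}

The reason is that $W_t$ is built from the experts' curves by infima, averages and the addition of constants. Infima preserve curves by Theorem~\ref{thm:one}, and averages do so by linearity. The full proof is in the Appendix.

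\section{Regret Analysis}

We now prove the main result.

\begin{theorem}\label{thm:main}
For either loss, every horizon, every advice model and every class of experts with handicaps, Algorithm~\ref{alg:seq} attains the minimax regret, and
\begin{equation}\label{eq:value}
V_T=\sup_{\pi^1}\E_{z^1}\,\sup_{\beta^1}\E_{Q_{\beta^1}}\cdots\ \sup_{\pi^T}\E_{z^T}\,\sup_{\beta^T}\E_{Q_{\beta^T}}
\Big[\sum_{t=1}^T\frac{b^t}{w_{b^t}(x^t)}-L\Big].
\end{equation}
Here $z^t\sim\pi^t$ and $(b^t,x^t)\sim Q_{\beta^t}$. With adversarial advice, some learner has total loss at most $L$ on every sequence if and only if the right side is at most $0$.
\end{theorem}

\begin{proof}
Unrolling \eqref{eq:rec} shows that the right side of \eqref{eq:value} is $-W_0$. Along any play of the game,
\begin{equation}\label{eq:tele}
R_T=-W_0+\sum_{t=1}^T\big[\ell_{b^t}(\varphi^t,x^t)-W_t+W_{t-1}\big].
\end{equation}
By Theorems~\ref{thm:one} and~\ref{thm:closed}, Algorithm~\ref{alg:seq} ensures $\ell_{b^t}(\varphi^t,x^t)-W_t\le-\Psi(F^t)$ for every $(b^t,x^t)$. Also $\E_{z^t\sim\pi}[\Psi(F^t)]\ge W_{t-1}$ for every $\pi\in\Pi_t$. So each bracket in \eqref{eq:tele} has conditional expectation at most $0$, and $\E[R_T]\le-W_0$.

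Now fix any learner and $\epsilon>0$. Nature picks $\pi^t$ within $\epsilon$ of the infimum in \eqref{eq:rec}. By Theorem~\ref{thm:one}, she can then pick $(b^t,x^t)$ with $\ell_{b^t}(\varphi^t,x^t)-W_t\ge-\Psi(F^t)-\epsilon$. Each bracket has conditional expectation at least $-2\epsilon$, so $\E[R_T]\ge-W_0-2T\epsilon$.

Thus $V_T=-W_0$, and the algorithm attains it. The last claim follows, because with adversarial advice no randomness is left in $R_T$.
\end{proof}

No decision of the learner appears in \eqref{eq:value}. For price-blind experts and the cost loss, the choice of schedules disappears as well.

\begin{theorem}\label{thm:free}
Consider the cost loss and a price-blind class. Then \eqref{eq:value} holds with every $\beta^t\equiv B$. The minimax regret is the same whether the price is known to be $B$ in every season, is chosen by Nature from $P$, or is chosen by Nature from all of $[0,B]$. In particular, for exogenous advice,
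\begin{equation}\label{eq:iid}
V_T=TB-\E\,\inf_{h\in\mathcal H}\Big[r_h(z)+\sum_{t=1}^T\cost_B\big(\varphi_h^t(z),X^t\big)\Big],
\end{equation}
where $X^1,\dots,X^T$ are independent copies of $X_B$, independent of the advice.
\end{theorem}

\begin{proof}
We show that a lower price acts like a longer season. Given $(b,x)$ with $0\le b\le B$, let $x'=x$ with probability $b/B$, and $x'=x+X_B$ otherwise. By \eqref{eq:shift}, $\E[\cost_B(\varphi,x+X_B)]=B+\int_0^x\varphi$. So for every strategy $\varphi$,
\begin{equation}\label{eq:extend}
\E[\cost_B(\varphi,x')]=\cost_b(\varphi,x)+B-b .
\end{equation}

Call a function $F:[0,B]\times D\to\mathbb R$ \emph{pinned} if there are a constant $c$ and a strategy $\varphi$ such that $F(b,x)\ge c+\cost_b(\varphi,x)$ everywhere, with equality when $b=B$. By \eqref{eq:extend}, $F$ is pinned if and only if
\[
F(B,\cdot)\text{ is a $B$-curve}\quad\text{and}\quad F(b,x)+B-b\ge\E[F(B,x')]\ \text{ for all }(b,x).
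\]
Both conditions pass to real-valued pointwise infima. The first does so by Theorem~\ref{thm:one}, and the second because an infimum of expectations is at least the expectation of the infimum. Averages of pinned functions are pinned too: average $c$ and $\varphi$ as in the Appendix.

On histories with prices in $[0,B]$, define $\widehat W_T=L$ and
\[
\widehat F^t(b,x)=\widehat W_t\big(\eta,(z^t,b,x)\big),\qquad
\widehat W_{t-1}(\eta)=\inf_{\pi\in\Pi_t}\E_{z^t\sim\pi}\,\E\big[\widehat F^t(B,X_B)-B\big].
\]
Since the class is price-blind, each expert's total, including his handicap, is pinned as a function of $(b^s,x^s)$. By backward induction, $\widehat W_t$ is pinned in $(b^s,x^s)$ for every $s\le t$. In particular $\widehat F^t$ is pinned. By \eqref{eq:recover}, its constant is $c^t=\E[\widehat F^t(B,X_B)]-B$ and its strategy is
\begin{equation}\label{eq:play}
\varphi^t(s)=\frac{\E[\widehat F^t(B,s+X_B)]-\widehat F^t(B,s)}{B}.
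\end{equation}
A learner who plays \eqref{eq:play} has $\cost_{b^t}(\varphi^t,x^t)-\widehat W_t\le-c^t$ for all $b^t\in[0,B]$ and all $x^t$. Telescoping as in \eqref{eq:tele} gives $\E[R_T]\le-\widehat W_0$. By Theorem~\ref{thm:main}, $-\widehat W_0$ is the minimax regret for $P=\{B\}$, and Nature is always free to use only the price $B$.
\end{proof}

For exogenous advice, the optimal learner needs no backward recursion. In season $t$ she samples the future advice once, and gives each future season price $B$ and an independent length $X_B$. Let $f(x)$ be the benchmark on the true past, a current season $(B,x)$, and this sampled future. By Theorem~\ref{thm:one}, $f$ is a $B$-curve, so $(\E[f(s+X_B)]-f(s))/B$ is a strategy, and she plays it. Its mean over the sample is \eqref{eq:play}, so this rule is exactly minimax.

\section{Examples}\label{sec:ex}

We evaluate Theorem~\ref{thm:free} for three classes. Throughout, time is continuous, the loss is the cost, and handicaps are zero. Prices are unknown numbers in $[0,B]$, and season lengths are arbitrary. By rescaling time we take $B=1$ in the proofs. The threshold $d$ then satisfies
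\begin{equation}\label{eq:gain}
1-\cost_1(d,x)=\one\{x\le d\}-\min\{x,d\}.
\end{equation}

\subsection{The Best Buying Time}

\begin{corollary}\label{cor:thr}
Against the best fixed threshold in $[0,\infty]$,
\[
V_T=B\sum_{k=1}^T\frac{k^ke^{-k}}{k!}=B\sqrt{2T/\pi}+O(B).
\]
\end{corollary}

\begin{proof}
By \eqref{eq:iid} and \eqref{eq:gain}, $V_T=\E\sup_d\sum_t[\one\{X^t\le d\}-\min\{X^t,d\}]$. The sum is nonincreasing in $d$ between consecutive order statistics. So the supremum is attained at one of $0=X_{(0)}<X_{(1)}<\dots<X_{(T)}$. At $X_{(k)}$ the sum equals $k-\Gamma_k$, where
\[
\Gamma_k=\sum_{i\le k}(T-i+1)\big(X_{(i)}-X_{(i-1)}\big).
\]
By memorylessness, these summands are independent standard exponentials. Hence $S_k=k-\Gamma_k$ is a random walk.

Kac's identity \cite{Kac} states that a random walk with $S_0=0$ and i.i.d.\ integrable steps satisfies $\E\max_{0\le k\le T}S_k=\sum_{k=1}^T\E[S_k^+]/k$. Here
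\[
\E[S_k^+]=\int_0^k(k-u)\frac{u^{k-1}e^{-u}}{(k-1)!}\,du=\frac{k^ke^{-k}}{(k-1)!},
\]
since $(k-u)u^{k-1}e^{-u}$ is the derivative of $u^ke^{-u}$. Stirling's formula gives the asymptotics.
\end{proof}

\subsection{The Best Monotone Use of a Predictor}

Suppose each season comes with a score $y^t$, and a higher score suggests a longer season. A \emph{monotone rule} is any nonincreasing map from scores to thresholds. The deterministic rule of \cite{PSK}, run with any fixed price and trust parameter, is of this kind. As in \cite{KKM}, the set of $T$ distinct scores is known, and Nature presents each once, in an order of her choice.

\begin{corollary}\label{cor:mono}
Against the best monotone rule, $V_T=\Theta\big(B\sqrt T\log^{3/4}T\big)$ as $T\to\infty$.
\end{corollary}

We use the up-right matching theorem \cite{Shor,LS,RT}. Draw two independent samples of $T$ uniform points in $[0,1]^2$. Match as many points of the first as possible to distinct points of the second lying above and to their right. The theorem states that the number $M_T$ of unmatched points of the first sample satisfies $\E[M_T]=\Theta(\sqrt T\log^{3/4}T)$.

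\begin{proof}
The benchmark does not depend on the order of the seasons. So, by backward induction, $\widehat W_t+T-t$ is the expected benchmark when each unused score receives an independent exponential length. This holds whichever score Nature presents next. Indexing the seasons by increasing score gives
\[
V_T=\E\sup_{d_1\ge\dots\ge d_T}\sum_i\big[\one\{X_i\le d_i\}-\min\{X_i,d_i\}\big].
\]

Put $v_i=1-e^{-d_i}$ and $\xi_i=1-e^{-X_i}$. The $\xi_i$ are independent and uniform on $[0,1]$. We have
\[
\sum_i\big(\min\{X_i,d_i\}-v_i\big)=\int_0^\infty\sum_{i:\,d_i>s}\big(\one\{X_i>s\}-e^{-s}\big)\,ds .
\]
The inner sum is over a prefix of $[T]$. By Doob's $L^2$ inequality, its largest absolute value over prefixes has expectation at most $2\sqrt{Te^{-s}}$. Integrating over $s$, we find that $V_T$ is within $4\sqrt T$ of
\[
\E\sup_{1\ge v_1\ge\dots\ge v_T\ge0}\ \sum_i\big[\one\{\xi_i\le v_i\}-v_i\big].
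\]

Let $u_1<\dots<u_T$ be the order statistics of $T$ further independent uniforms. The points $(u_i,\xi_i)$ form a uniform sample of the square. Let $N(A)$ count those in $A$, and let $|A|$ denote area. The vectors $v$ above are exactly the vectors $(g(u_i))_i$ for nonincreasing $g:[0,1]\to[0,1]$. Each such $g$ is a mixture of indicators of initial intervals, so
\[
\Big|\sum_ig(u_i)-T\int_0^1g\Big|\le\sup_{u}\big|\#\{i:u_i\le u\}-Tu\big| .
\]
The right side has expectation $O(\sqrt T)$ by the Dvoretzky--Kiefer--Wolfowitz inequality. Call $A$ a \emph{lower set} if it is closed under moving down and to the left. The sets $\{(u,\xi):\xi\le g(u)\}$ are lower sets, and every lower set is contained in one of them of equal area. Hence
\[
V_T=\Delta+O(\sqrt T),\qquad\text{where }\Delta=\E\sup_{A\text{ lower}}\big(N(A)-T|A|\big).
\]

Let $N'$ count an independent second sample. By the deficiency form of Hall's theorem and the central symmetry of the square, $\E[M_T]=\E\sup_{A\text{ lower}}(N(A)-N'(A))$. Jensen's inequality gives $\Delta\le\E[M_T]$. Taking complements and using the same symmetry gives $\E\sup_{A\text{ lower}}(T|A|-N'(A))=\Delta$, so $\E[M_T]\le2\Delta$. The matching theorem completes the proof.
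\end{proof}

Some restriction on the scores is necessary. If they are arbitrary reals, Nature can place each new score above those of all past seasons with $x\le B$ and below all the others. A monotone rule is then offline optimal, and Theorem~\ref{thm:free} gives exactly $V_T=T(B-\E\min\{X_B,B\})=BT/e$.

\subsection{Finitely Many Buy and Ski Experts}

Let the pair $(i,j)$ play the strategy that ski expert $j$ recommends at the quote of buy expert $i$. These $N=mn$ pairs form a price-blind class, whatever the quotes are. If some buy expert is always accurate enough to leave the recommendations unchanged, the best pair does at least as well as the best ski expert who knows the prices.

\begin{corollary}\label{cor:fin}
For any $N\ge2$ price-blind experts and adversarial advice,
$V_T\le B\big(\sqrt{(T\ln N)/2}+\tfrac12\ln N\big)$.
\end{corollary}

\begin{proof}
For a strategy $\varphi$, put $\psi=\varphi-\frac12$ and $Y=\psi(X)-\int_0^X\psi$, where $X$ is a standard exponential. Then $1-\cost_1(\varphi,X)=Y+(1-X)/2$. The last term has mean zero and is common to all experts, so it drops out of \eqref{eq:value}. Fix $a\in(0,1)$ and let $u=2a\psi$, so that $|u|\le a$. Then
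\[
\E[e^{2aY}]=\int_0^\infty e^{u(x)}e^{-\int_0^x(1+u)}\,dx\le\max_{|v|\le a}\frac{e^v}{1+v}\le\exp\frac{a^2}{2(1-a)},
\]
because $(1+u(x))e^{-\int_0^x(1+u)}$ is a probability density.

Let $S_h$ be the running sum of the variables $Y$ of expert $h$. The quantity $\frac1{2a}\ln\sum_he^{2aS_h}$ is at least $\max_hS_h$ and starts at $\frac{\ln N}{2a}$. By Jensen's inequality, it grows in expectation by at most $\frac a{4(1-a)}$ per season, whatever the advice. So Theorem~\ref{thm:free} gives $V_T\le\frac{\ln N}{2a}+\frac{Ta}{4(1-a)}$. Choose $a$ with $a/(1-a)=\sqrt{2\ln N/T}$.
\end{proof}

\section{Conclusion}

We determined the minimax regret of sequential ski rental for every class of experts, with arbitrary advice on the buy costs. A guarantee of the form considered here is achievable exactly when fair seasons do not rule it out.

Two questions remain. First, the recursion \eqref{eq:rec} may be expensive when the advice is adversarial or the experts see the prices, and we give no efficient implementation for that case. Second, suppose Nature secretly fixes the price and the quotes are then generated by noise of a known law, as in \cite{SR}. Our guarantees for adversarial advice still hold on every realization, but we do not claim that they are optimal for that game of hidden information.

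\section*{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm:closed}]
We first show that averages of curves are curves. Let $Q$ be a probability measure, and let $f_y=C_y+\ell_b(\varphi_y,\cdot)$ be $b$-curves such that $y\mapsto f_y(x)$ is $Q$-integrable for every $x$.

The expectations in \eqref{eq:recover} are series in discrete time. In continuous time they are integrals of monotone functions against an exponential density, and hence limits of Riemann sums. So $C_y$ and $\varphi_y(x)$ are measurable in $y$. Moreover $C_y=f_y(1)-\ell_b(\varphi_y,1)$ is integrable.

The function $\bar\varphi(x)=\int\varphi_y(x)\,Q(dy)$ is a strategy. Riemann sums for $\int_0^x\varphi$ converge uniformly over all strategies $\varphi$, so this integral commutes with the average over $y$. Thus
\[
\int f_y\,Q(dy)=\int C_y\,Q(dy)+\ell_b(\bar\varphi,\cdot),
\]
which is a $b$-curve.

We now prove the theorem by backward induction, together with the bound $W_t\ge-(T-t)B$.

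For $t=T$, each expert's total is nonnegative. It is a $b^s$-curve in $x^s$, because his strategies and handicap do not depend on the lengths. By Theorem~\ref{thm:one}, the infimum $L$ is also a $b^s$-curve in $x^s$.

Assume the claim for $t$. Then $F^t$ is a target, so $\Psi(F^t)$ is a real number. It is at least $-(T-t+1)B$, since $b/w\le B$. So $W_{t-1}$ is real-valued and satisfies the bound.

Fix $s<t$, the advice $z^t$, a schedule $\beta$, and all of $\eta$ except $x^s$. Let $f_y$ be $W_t$ as a function of $x^s$ when $(b^t,x^t)=(\beta(y),y)$. Each $f_y$ is a $b^s$-curve by the induction hypothesis. For fixed $x^s$, the map $y\mapsto f_y(x^s)=F^t(\beta(y),y)$ is measurable and grows at most linearly, so it is integrable under $Q_\beta$. By the averaging step, $\E_{Q_\beta}[F^t-b/w]$ is a $b^s$-curve in $x^s$.

To obtain $W_{t-1}$ we take an infimum over $\beta$, a finite average over $z^t$, and an infimum over $\Pi_t$. None of the index sets depends on $x^s$. Each operation preserves $b^s$-curves, by Theorem~\ref{thm:one} and the averaging step. This completes the induction.
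\end{proof}

\end{document}
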